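# A geometric-mean law for policy caching in variable-reward reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract** An agent that faces many tasks with common dynamics and different linear rewards can transfer its experience by caching policies. Mehta, Natarajan, Tadepalli and Fern showed that their Variable-Reward Reinforcement Learning (VRRL) algorithm caches $O(\Lambda^n)$ policies. Here $\Lambda=Wn/\gamma$, $n$ is the number of reward features, $W$ is the range of the weights, and $\gamma$ is the tolerated loss. We let the learner solve at most one extra task of its own choice whenever its cache fails. If some $M$ policies are $\gamma/2$-optimal for the tasks that arrive, the resulting deterministic learner stores $\exp(O(\sqrt{n\ln(2M)\ln\Lambda}))$ policies, for any order of arrival and without knowing $M$. We prove a lower bound that matches up to the constant in the exponent when $n$ is large, $W/\gamma\ge n^{10}$ and $\Lambda\le M\le\Lambda^n$. It holds for every learner that uses its solver as a black box. We also determine the worst-case cache size of VRRL itself to be $(\Theta(\Lambda))^{(n-1)/2}$, and show that it can be exponential even when $M=1$.

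**Keywords** Transfer learning · Average-reward learning · Multi-criteria learning · Policy caches

## 1 Introduction

Transfer pays off when many tasks can be handled by a few behaviors. A delivery company may weigh fuel, time and labor differently every day, and yet a handful of schedules may be nearly optimal on almost all days. In this paper, we ask how many policies an agent must learn in order to benefit from such a situation.

We work in the variable-reward setting of Mehta et al. (2008). Their VRRL algorithm solves each incoming task, and stores the solution if it beats the cache by more than $\gamma$. Their main result (Theorem 2 in their paper) bounds the number of stored policies by $N=O(\Lambda^n)$, where $\Lambda=Wn/\gamma$, and yields a sample complexity of $O(\frac N\epsilon\ln\frac N\delta)$. Classical ideas from the approximation of convex bodies lower the exponent to $(n-1)/2$. The bound remains exponential in $n$, however, and it ignores how many policies the tasks really need.

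The difficulty is that a widely useful policy need not be optimal for any task that the learner sees. To find it, the learner must train on other weights. We call this *rehearsal*. It requires no new environment, since the agent observes the reward features and can weigh them as it likes.

Our main result is that one rehearsal per cache failure reduces the number of stored policies to

$$\exp\Big(O\big(\sqrt{n\,\ln(2M)\,\ln\Lambda}\,\big)\Big),$$

where $M$ policies suffice to achieve loss at most $\gamma/2$ on all the tasks. Up to a constant, the exponent is the geometric mean of $\ln(2M)$ and the logarithm of the original bound. If $M$ and $\Lambda$ are polynomial in $n$, the bound falls from $n^{\Theta(n)}$ to $n^{O(\sqrt n)}$. Each task that the $M$ policies fail to cover adds at most six policies, and the total never exceeds twice our worst-case bound for VRRL.

The geometric mean is the true order of the exponent. Over a wide range of parameters, if $\Lambda^\ell$ policies suffice, then the best learner needs $\Lambda^{\Theta(\sqrt{n\ell})}$ policies in the worst case. Like the original theorem, our results count learned policies. The computation that selects the rehearsal weights takes time exponential in $n$.

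Section 2 defines the problem and analyzes VRRL. Section 3 proves a lemma on matrices of low rank. In Sect. 4, we use it to design the new learner, and then prove the lower bound. We discuss earlier work in Sect. 5 and conclude in Sect. 6.

## 2 Variable-reward transfer learning

We first recall the setting, and then examine what can be achieved without rehearsal.

### 2.1 The transfer problem

A variable-reward family consists of semi-Markov decision processes that differ only in a weight vector $\mathbf w$. Each policy $\pi$ has a gain vector $\boldsymbol\rho^\pi\in[0,1]^n$ of long-run feature rates, and its gain in task $\mathbf w$ is $\mathbf w\cdot\boldsymbol\rho^\pi$ (Mehta et al. 2008, Theorem 1). As in that paper, the features may be real-valued. Any finite subset of $[0,1]^n$ is therefore the set of gain vectors of a family with one state.

The weights lie in a known cube $\mathcal W=\mathbf w_0+[0,W]^n$. We assume $\Lambda=Wn/\gamma\ge3$, enlarging the cube if necessary. Write $g(\mathbf w)=\max_\pi\mathbf w\cdot\boldsymbol\rho^\pi$. A policy is *$\gamma$-optimal* for $\mathbf w$ if its gain is at least $g(\mathbf w)-\gamma$.

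We retain the assumption that the underlying reinforcement learning routine is exact. Given a weight vector, this *solver* returns an optimal policy and its gain vector. A *black-box learner* accesses the family only through the solver, and caches only policies that the solver has returned.

**Definition 1** A task is a *miss* if the cache holds no $\gamma$-optimal policy for it when it arrives.

**Definition 2** (Mehta et al. 2008) A set of policies is an *$\epsilon,\gamma$-cover* for a distribution $D$ on $\mathcal W$ if it includes a $\gamma$-optimal policy for $\mathbf w\sim D$ with probability at least $1-\epsilon$.

In these terms, VRRL solves every task and stores the solution exactly at the misses.

### 2.2 Theoretical analysis of VRRL

**Theorem 1** *A learner that stores an optimal policy at every miss and never discards a policy has at most*

$$N_0=1+2n\lceil\sqrt\Lambda\,\rceil^{\,n-1}$$

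*misses on any sequence of tasks. For $n\ge2$, there are a family and a sequence on which VRRL stores at least $(\Lambda/(32\pi e))^{(n-1)/2}$ policies.*

*Proof* Let $\mathbf w_i$ range over the misses after the first, and let $\boldsymbol\rho_i$ be the corresponding optimal gain vectors. Each $\mathbf w_i$ is nonzero. Hence there is a $t_i\ge1$ for which $\mathbf y_i=t_i\mathbf w_i/W+\boldsymbol\rho_i$ lies on the boundary of the cube $\mathcal W/W+[0,1]^n$, whose side is 2.

For $j<i$, we have $\mathbf w_i\cdot(\boldsymbol\rho_i-\boldsymbol\rho_j)>\gamma$ and $\mathbf w_j\cdot(\boldsymbol\rho_j-\boldsymbol\rho_i)\ge0$. The inequality $|\mathbf a+\mathbf b|^2\ge4\,\mathbf a\cdot\mathbf b$ gives

$$|\mathbf y_i-\mathbf y_j|^2\ge\frac4W(t_i\mathbf w_i-t_j\mathbf w_j)\cdot(\boldsymbol\rho_i-\boldsymbol\rho_j)>\frac{4\gamma}W.$$

Divide each of the $2n$ facets into $\lceil\sqrt\Lambda\rceil^{n-1}$ equal cubes. Each has squared diameter at most $4(n-1)/\Lambda<4\gamma/W$, so it contains at most one $\mathbf y_i$. This proves the upper bound.

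For the lower bound, take a maximal subset of $\{\mathbf y\in[-\frac14,\frac14]^n:\mathbf y\cdot\mathbf 1=0\}$ with pairwise distances greater than $\sqrt{2\gamma/W}$. Central sections of the unit cube have volume at least 1 (Vaaler 1979), and the unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$. Comparing volumes shows that the subset has at least $((n-1)W/(16\pi e\gamma))^{(n-1)/2}$ points.

Give each point a task $W(\frac12\mathbf 1+\mathbf y)$ and a gain vector $\frac12\mathbf 1+\mathbf y-\frac{|\mathbf y|^2}n\mathbf 1$. On the task of $\mathbf y$, the policy of $\mathbf y'$ loses exactly $W|\mathbf y-\mathbf y'|^2/2$. Every one of these tasks is therefore a miss. □

A small cover does not protect VRRL from exponential growth.

**Proposition 1** *Let $n\ge2$, $W=1$ and $\gamma=1/2$. There are a family and $\binom n{\lfloor n/2\rfloor}$ tasks such that one policy is $\gamma/2$-optimal for all of them, while VRRL stores a separate policy for each.*

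*Proof* For each $S\subset\{1,\dots,n\}$ of size $\lfloor n/2\rfloor$, take the task $-\mathbf 1_S$ and the gain vector $\mathbf 1-\mathbf 1_S$. Add the gain vector $\mathbf 1/(2n)$. On the task of $S$, the policy of $S$ has gain 0, and the policies of the other sets have gain at most $-1$. The added policy has gain in $[-\frac14,0)$, so the solver never returns it. □

Theorem 3 of Mehta et al. (2008) asserts a much stronger guarantee for VRRL. When one policy is $\gamma/2$-optimal for all tasks, it promises an $\epsilon,\gamma$-cover after $\ln(1/\delta)$ samples, with probability $1-\delta$. The uniform distribution on the tasks above is a counterexample. The proof of that theorem assumes that tasks with a common near-optimal policy can exchange their optimal policies, which fails here.

## 3 Nonnegative matrices of low rank

The losses of a set of policies on a set of tasks form a nonnegative matrix of low rank. We show that if such a matrix has some small entries, then a mild reweighting of its rows and columns makes its *average* entry small. Inequalities between distributions are pointwise, and $\mathrm{KL}$ denotes relative entropy.

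**Lemma 1** *Let $r$ be a finite matrix of rank at most $d$ with entries in $[0,R]$, and let $\mu,\nu$ be distributions on its rows and columns. Suppose that $(\mu\otimes\nu)\{r\le s\}\ge e^{-a}$, where $a>0$ and $0<s\le R$. Put*

$$b=22+\ln(10R/s),\qquad L=\exp\big(a+2\sqrt{abd}\,\big).$$

*Then there are distributions $\mu'\le L\mu$ and $\nu'\le L\nu$ with $\mathrm E_{\mu'\otimes\nu'}\,r\le1.1s$.*

*Proof* Discard rows and columns of probability zero. Let $\eta=\min\{1,\sqrt{a/(bd)}\}$ and $\beta=d\eta^2$. For a distribution $\xi$ on the pairs $\{(u,x):r(u,x)\le s\}$, with marginals $\xi_1$ and $\xi_2$, define

$$\begin{aligned}
\bar r(\xi)&=\mathrm E_{\xi_1\otimes\xi_2}\,r,\\
H(\xi)&=\mathrm{KL}(\xi\,\|\,\xi_1\otimes\xi_2)+\eta\,\mathrm{KL}(\xi_1\|\mu)+\eta\,\mathrm{KL}(\xi_2\|\nu),\\
F(\xi)&=H(\xi)+\beta\ln\max\{1,\ 10(\bar r(\xi)-s)/s\}.
\end{aligned}$$

Let $\xi$ minimize the continuous function $F$. If $\xi^0$ is $\mu\otimes\nu$ conditioned on $r\le s$, the chain rule gives $H(\xi^0)\le\mathrm{KL}(\xi^0\|\mu\otimes\nu)\le a$. Hence

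$$H(\xi)\le F(\xi^0)\le a+\beta\ln(10R/s).\tag{1}$$

We show that $\mu'=\xi_1$ and $\nu'=\xi_2$ have the required properties.

*The average is small.* Suppose that $\bar r=\bar r(\xi)>1.1s$. Factor the matrix as $r(u,x)=-\boldsymbol\phi(u)\cdot\boldsymbol\psi(x)$, with vectors in $\mathbb R^d$, and let $(U,X)\sim\xi$.

The centered coordinates of $\boldsymbol\phi(U)$ and of $\boldsymbol\psi(X)$ span two spaces of random variables, each of dimension at most $d$. The singular value decomposition provides orthonormal bases $(A_i)$ and $(B_j)$ of these spaces with $\mathrm E A_iB_j=0$ for $i\ne j$ and $\mathrm E A_jB_j=\kappa_j\in[0,1]$. Write

$$\boldsymbol\phi(U)-\mathrm E\boldsymbol\phi=\sum_iA_i\boldsymbol\phi_i,\qquad\boldsymbol\psi(X)-\mathrm E\boldsymbol\psi=\sum_jB_j\boldsymbol\psi_j.$$

Summing over the indices common to both bases, we obtain

$$\sum_j\kappa_j\,\boldsymbol\phi_j\cdot\boldsymbol\psi_j=\bar r-\mathrm E\,r(U,X)\ge\bar r-s.\tag{2}$$

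Fix such an index $j$, let $f=A_j+B_j$, and consider the distributions $(1+tf)\xi$ for small $|t|$. Up to linear terms,

$$H=\sum\xi\ln\xi-(1-\eta)\Big(\sum\xi_1\ln\xi_1+\sum\xi_2\ln\xi_2\Big).$$

Its second derivative at $t=0$ is therefore

$$H''=\mathrm Ef^2-(1-\eta)\Big(\mathrm E\big[\mathrm E[f|U]^2\big]+\mathrm E\big[\mathrm E[f|X]^2\big]\Big).$$

Here $\mathrm Ef^2=2(1+\kappa_j)$. By the Cauchy–Schwarz inequality, $\mathrm E[\mathrm E[f|U]^2]\ge(\mathrm EfA_j)^2=(1+\kappa_j)^2$, and likewise for $X$. Thus

$$H''\le2(1+\kappa_j)^2\Big(\eta-\frac{\kappa_j}{1+\kappa_j}\Big)\le2(1+\kappa_j)^2\Big(\eta-\frac{\kappa_j}2\Big).$$

The perturbation moves $\mathrm E\boldsymbol\phi$ by $t(1+\kappa_j)\boldsymbol\phi_j$ and $\mathrm E\boldsymbol\psi$ by $t(1+\kappa_j)\boldsymbol\psi_j$. Hence $\bar r''=-2(1+\kappa_j)^2\boldsymbol\phi_j\cdot\boldsymbol\psi_j$. Minimality gives $0\le F''\le H''+\beta\bar r''/(\bar r-s)$, that is,

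$$\frac{\beta\,\boldsymbol\phi_j\cdot\boldsymbol\psi_j}{\bar r-s}\le\eta-\frac{\kappa_j}2.$$

Multiply by $\kappa_j$, sum over $j$, and use (2). We get

$$\beta\le\sum_j\kappa_j(\eta-\kappa_j/2)\le d\eta^2/2,$$

which contradicts $\beta=d\eta^2$. So $\bar r(\xi)\le1.1s$.

*The densities are bounded.* Fix a row $u$ with $\xi_1(u)>0$, and let $\zeta$ be $\xi$ conditioned on that row. For small $t>0$, consider the distribution $(1+t)\xi-t\zeta$. It is at most $(1+t)\xi$ and $r\ge0$, so its value of $\bar r$ is at most $1.1s(1+t)^2$. The last term of $F$, which vanishes at $t=0$, is thus at most $22\beta t+O(t^2)$.

The derivative of $H$ at $t=0$ is $\mathrm E_\xi G-\mathrm E_\zeta G$, where

$$G=\ln\frac{\xi}{\xi_1\xi_2}+\eta\ln\frac{\xi_1}\mu+\eta\ln\frac{\xi_2}\nu.$$

We have $\mathrm E_\xi G=H(\xi)$ and

$$\mathrm E_\zeta G=\eta\ln\frac{\xi_1(u)}{\mu(u)}+(1-\eta)\mathrm{KL}(\zeta_2\|\xi_2)+\eta\,\mathrm{KL}(\zeta_2\|\nu)\ge\eta\ln\frac{\xi_1(u)}{\mu(u)}.$$

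Minimality and (1) now yield

$$\ln\frac{\xi_1(u)}{\mu(u)}\le\frac{H(\xi)+22\beta}\eta\le\frac a\eta+bd\eta\le a+2\sqrt{abd}.$$

The argument for the columns is symmetric. □

## 4 Variable-reward reinforcement learning with rehearsal

The new learner maintains a distribution over hypotheses about the gains of the unknown good policies. It selects a few targets that summarize this distribution, and rehearses until it either attains them or finds that one is unattainable. An unattainable target eliminates many hypotheses. If all targets are attained, then each later miss either eliminates many hypotheses or points to hypotheses that deserve more mass.

### 4.1 Algorithm description

Let $\mathbf w_1$ be the first task, $\boldsymbol\rho_1$ its optimal gain vector, and $g_1=g(\mathbf w_1)$. Let $\mathcal A$ be the convex set of affine functions

$$u(\mathbf w)=v_0+\mathbf v\cdot(\mathbf w-\mathbf w_0),\qquad v_0\in[g_1-3Wn,\ g_1],\quad\mathbf v\in[0,1]^n.$$

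On $\mathcal W$, their values lie in a common interval of length $4Wn$. If $\pi$ is $\gamma/2$-optimal for some $\mathbf w\in\mathcal W$, then

$$0\le\mathbf w_1\cdot(\boldsymbol\rho_1-\boldsymbol\rho^\pi)\le\gamma/2+(\mathbf w_1-\mathbf w)\cdot(\boldsymbol\rho_1-\boldsymbol\rho^\pi)\le2Wn.$$

Since $0\le(\mathbf w_1-\mathbf w_0)\cdot\boldsymbol\rho^\pi\le Wn$, the gain function of $\pi$ belongs to $\mathcal A$.

The *hypotheses* form the grid $\mathcal G\subset\mathcal A$ on which $v_0-g_1+3Wn$ is a multiple of $\gamma/40$ and each coordinate of $\mathbf v$ is a multiple of $1/(40\Lambda)$. Rounding the coefficients down maps $\mathcal A$ into $\mathcal G$. It lowers each value on $\mathcal W$ by an amount between 0 and $\gamma/20$. Put

$$K=\lceil\log_2|\mathcal G|\rceil+1=O(n\ln\Lambda),\qquad s=0.55\gamma.$$

The learner runs $K$ *planners*, one for each guess $\hat M\in\{1,2,4,\dots,2^{K-1}\}$ of the cover size. For a given planner, let $p=1/(4\hat M)$. Let $L$ be the bound of Lemma 1, rounded up to an integer, for $d=n+2$, $R=5Wn$ and $a=\ln(2/p)$. Define

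$$\theta=\frac p{22(n+2)KL},\qquad I=\lceil3n\ln(10\Lambda)\rceil,\qquad Q=48(n+2)K^2LI+1,\qquad J=\lceil Q/\theta\rceil.$$

In the next definition, a pair $(\mathbf w,t)\in\mathcal W\times\mathbb R$ stands for a task and a possible value of its optimal gain.

**Definition 3** A hypothesis $u$ *explains* $(\mathbf w,t)$ if $u(\mathbf w)\ge t-s$, *serves* it if $u(\mathbf w)\ge t-0.85\gamma$, and is *refuted* by it if $u(\mathbf w)>t$.

**Definition 4** Let $\mu$ be a distribution on $\mathcal G$. A pair is *plausible* if the hypotheses that explain it have probability at least $p$, and those it refutes have probability less than $\theta$. A hypothesis $z$ is *deep* if $\mu\{u:u(\mathbf w)\ge z(\mathbf w)\}\ge\theta$ for all $\mathbf w\in\mathcal W$.

Each planner starts with mass 1 on every hypothesis, and repeats the following phase.

> **Algorithm 1** One phase of a planner
>
> 1. *Select.* Normalize the masses to obtain $\mu$. Choose a set $\mathcal P$ of at most $48(n+2)KL$ deep hypotheses such that every plausible pair is served by one of them.
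> 2. *Rehearse.* For each $z\in\mathcal P$, set $\Omega\leftarrow\mathcal W$ and repeat the following $I$ times, stopping early if $\Omega$ has volume zero.
>    - Call the solver at the centroid $\mathbf w$ of $\Omega$, and store the policy. Let $\boldsymbol\rho$ be its gain vector.
>    - If $g(\mathbf w)<z(\mathbf w)$, go to step 4 with *witness* $\mathbf w$.
>    - Otherwise set $\Omega\leftarrow\{\mathbf w'\in\Omega:z(\mathbf w')>\mathbf w'\cdot\boldsymbol\rho\}$.
> 3. *Watch.* For each subsequent miss $\mathbf w$, go to step 4 with witness $\mathbf w$ if $(\mathbf w,g(\mathbf w))$ refutes hypotheses of $\mu$-probability at least $\theta$. Otherwise *record* this pair. After $J$ records, go to step 4.
> 4. *Update.* Multiply the mass of each $u$ by $1+j_u/J$, where $j_u$ is the number of this phase's records that $u$ explains. If there is a witness $\mathbf w$, set the masses of the hypotheses refuted by $(\mathbf w,g(\mathbf w))$ to zero.

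The full learner, *VRRL with rehearsal*, treats incoming tasks as VRRL does and keeps a single cache. It shows each miss after the first to all planners that are in step 3. It then gives a turn to the next planner in cyclic order. If that planner is in step 2, it makes one solver call. Thus each miss adds at most two policies to the cache.

The rounded gain function of the first policy is never refuted, so $\mu$ is always defined. Lemma 2 below shows that $\mathcal P$ exists. Its defining conditions involve finitely many hyperplanes, so it can be found by exhaustive search.

### 4.2 Theoretical analysis

**Lemma 2** *For every $\mu$, a set $\mathcal P$ as required in step 1 exists.*

*Proof* Let $T=8KL$. We first show that, given any list of plausible pairs $(\mathbf w_i,t_i)$, $i=1,\dots,T$, some deep hypothesis serves at least $K$ of them.

The hypotheses refuted by some pair in the list have probability at most $T\theta\le p/2$. Condition $\mu$ on the remaining ones, obtaining $\tilde\mu\le2\mu$. On these hypotheses, the matrix $r(u,i)=t_i-u(\mathbf w_i)$ is nonnegative and has rank at most $n+2$. Each pair is explained by some hypothesis, so $r\le4Wn+s\le5Wn$. In each column, the entries with $r\le s$ have $\tilde\mu$-probability at least $p/2$. Lemma 1, with the uniform distribution on the columns, gives

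$$\mu'\le2L\mu,\qquad\nu'(i)\le L/T,\qquad\mathrm E_{\mu'\otimes\nu'}\,r\le1.1s.$$

Next we find a deep function close to the mean of $\mu'$. Let $Z\subset\mathcal A$ be the set of means of the distributions $\mu''\le1.1\mu'$. This is a compact convex subset of an $(n+1)$-dimensional space. For $\mathbf w\in\mathcal W$, let $q(\mathbf w)$ be the largest number with

$$\mu'\{u:u(\mathbf w)\ge q(\mathbf w)\}\ge\frac1{11(n+2)}.$$

For any $n+2$ weights, the event that $u\le q$ at all of them has $\mu'$-probability at least $10/11$. The conditional mean given this event lies in $Z$ and is at most $q$ at these weights. Helly's theorem states that compact convex sets in $\mathbb R^{n+1}$ have a common point if every $n+2$ of them do. Hence some $z\in Z$ satisfies $z\le q$ throughout $\mathcal W$. For all $\mathbf w$,

$$\mu\{u:u(\mathbf w)\ge z(\mathbf w)\}\ge\frac1{22(n+2)L}\ge\theta.$$

The numbers $t_i-z(\mathbf w_i)$ are nonnegative, and their $\nu'$-mean is at most $1.21s<0.7\gamma$. By Markov's inequality, they are at most $0.8\gamma$ on a set of $\nu'$-probability at least $1/8$. This set has at least $T/(8L)=K$ indices. Rounding $z$ down gives a deep hypothesis that serves all the corresponding pairs.

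Now let $\nu$ be any finitely supported distribution on plausible pairs. We claim that some deep hypothesis serves a set of $\nu$-probability at least $1/(48L)$. Otherwise, draw $T$ independent pairs from $\nu$. The probability that some deep hypothesis serves $K$ of them is at most

$$|\mathcal G|\binom TK(48L)^{-K}\le|\mathcal G|(e/6)^K<1,$$

contrary to what we just proved.

Finally, call two pairs equivalent if the same hypotheses serve them. The hypotheses serving a pair are cut out by a halfspace of $\mathbb R^{n+1}$, and such halfspaces have VC dimension $n+2$. By Sauer's lemma, there are at most $(|\mathcal G|+1)^{n+2}\le2^{(n+2)K}$ classes. Choose one plausible pair from each class that has one. Repeatedly apply the claim to the uniform distribution on the representatives not yet served. After $48(n+2)KL$ choices, at most $(2/e)^{(n+2)K}<1$ remain. □

**Lemma 3** *If step 2 produces a witness $\mathbf w$, then $(\mathbf w,g(\mathbf w))$ refutes hypotheses of probability at least $\theta$. Otherwise, each pair recorded in step 3 is explained by hypotheses of probability less than $p$.*

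*Proof* The first statement holds because $z$ is deep and $g(\mathbf w)<z(\mathbf w)$.

Suppose that step 2 produces no witness, and fix $z\in\mathcal P$. Each iteration restricts $\Omega$ to a halfspace that excludes its centroid, or empties it. A halfspace containing the centroid of a convex body contains at least $1/e$ of its volume (Grünbaum 1960). Hence the final $\Omega$ has volume at most $(1-1/e)^IW^n<(W/(10\Lambda))^n$.

Suppose that $z(\mathbf w^*)>\mathbf w^*\cdot\boldsymbol\rho+\gamma/10$ for some $\mathbf w^*\in\mathcal W$ and every cached $\boldsymbol\rho$. The gradient of $z(\mathbf w)-\mathbf w\cdot\boldsymbol\rho$ lies in $[-1,1]^n$. So $\Omega$ would contain the cube $\mathbf w^*+(\mathcal W-\mathbf w^*)/(10\Lambda)$, which is too large. Thus the cache attains gain at least $z(\mathbf w)-\gamma/10$ for all $z\in\mathcal P$ and all $\mathbf w\in\mathcal W$.

If $(\mathbf w,g(\mathbf w))$ is plausible, some $z\in\mathcal P$ serves it. The cache then attains $g(\mathbf w)-0.95\gamma$, so $\mathbf w$ is not a miss. A recorded pair is therefore not plausible. It refutes hypotheses of probability less than $\theta$, so those that explain it must have probability less than $p$. □

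We can now prove the main result.

**Theorem 2** *There is an absolute constant $c_1$ with the following property. Take any variable-reward family, any finite sequence of tasks in $\mathcal W$, and any set of $M\ge1$ policies. Let $k$ be the number of tasks in the sequence for which none of these policies is $\gamma/2$-optimal, and put*

$$N_1=\exp\Big(c_1\sqrt{n\,\ln(2M)\,\ln\Lambda}\Big).$$

*Then VRRL with rehearsal has at most $\min\{N_0,\ N_1+3k\}$ misses, and stores at most twice as many policies.*

*Proof* The bound $N_0$ follows from Theorem 1.

For the other bound, drop those of the $M$ policies that are nowhere $\gamma/2$-optimal. If none remain, there are only $k$ tasks and we are done. Otherwise, round the remaining gain functions down to obtain a set $\mathcal U\subset\mathcal G$. No pair $(\mathbf w,g(\mathbf w))$ refutes a member of $\mathcal U$. For all but $k$ tasks in the sequence, some member of $\mathcal U$ explains this pair.

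Consider the planner whose guess $\hat M$ is the least power of two with $\hat M\ge|\mathcal U|$. Over its completed phases, let $x$ be the number of records explained by a member of $\mathcal U$, and let $y\le k$ be the number of other records. Let $h$ be the number of these phases that end with a witness.

By Lemma 3, a phase with $j$ records multiplies the total mass by at most $1+pj/J$. If it has a witness, the factor is at most $1+pj/J-\theta$. The initial mass is $|\mathcal G|\le e^K$, so the logarithm of the final mass is at most

$$K+p(x+y)/J-\theta h.$$

On the other hand, $1+j_u/J\ge2^{j_u/J}$ for $0\le j_u\le J$. The product of the masses in $\mathcal U$ is thus at least $2^{x/J}$. One of these masses has logarithm at least $x\ln2/(J\hat M)\ge2px/J$. Comparing the two estimates, and using $\theta J/p\ge4Q$, we obtain

$$x+4Qh\le4\hat MKJ+y.\tag{3}$$

Step 2 makes at most $48(n+2)KLI$ calls, and the planner gets a turn every $K$ misses. Step 3 sees at most one unrecorded miss. So each phase contains at most $Q$ unrecorded misses. There are at most $h+(x+y)/J$ completed phases, and $Q/J\le1/2$. By (3), the number of misses in these phases is at most

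$$\tfrac32(x+y)+Qh\le6\hat MKJ+3k.$$

The first task and the unfinished phase add at most $1+Q+J$ misses.

It remains to bound $6\hat MKJ+1+Q+J$. This is at most a fixed polynomial in $n$, $K$, $I$, $\hat M$ and $L$. The logarithms of $n$, $K$ and $I$ are $O(\sqrt{n\ln\Lambda})$. The number $a=\ln(8\hat M)$ is both $O(\ln(2M))$ and $O(n\ln\Lambda)$, so it is $O(\sqrt{n\ln(2M)\ln\Lambda})$. Since $b=O(\ln\Lambda)$ in Lemma 1, the same estimate holds for $\ln L$. □

**Corollary 1** *Suppose that $D$ has an $\epsilon/4,\gamma/2$-cover with $M$ policies. With probability at least $1-\delta$, the cache of VRRL with rehearsal is an $\epsilon,\gamma$-cover after*

$$O\Big(\frac{\min\{N_0,N_1\}+\ln(1/\delta)}\epsilon\Big)$$

*independent tasks from $D$. With $N_0$ in place of the minimum, this holds for every $D$, and also for plain VRRL.*

*Proof* Draw $T$ tasks. Call a round *successful* if its task is a miss or the cache is already an $\epsilon,\gamma$-cover. Given the past, each round is successful with probability at least $\epsilon$. The number of successful rounds therefore stochastically dominates a binomial variable with mean $\epsilon T$. The number $k$ in Theorem 2 is binomial with mean at most $\epsilon T/4$.

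By Chernoff's bounds, with probability $1-2e^{-\Omega(\epsilon T)}$ there are at least $0.95\epsilon T$ successful rounds, and $k\le0.3\epsilon T$. If the final cache is not a cover, then no earlier cache was one, and every successful round is a miss. Theorem 2 then gives $0.05\epsilon T\le\min\{N_0,N_1\}$, which fails for the stated $T$. For the last assertion, use Theorem 1 instead and ignore $k$. □

### 4.3 A matching lower bound

We now show that the geometric mean cannot be avoided. The construction hides the useful policies among decoys. For any given weights, a decoy is very likely to be optimal, but each decoy is useful for very few tasks.

**Theorem 3** *There are absolute constants $c_2>0$ and $n_0$ such that the following holds whenever $n\ge n_0$, $W/\gamma\ge n^{10}$ and $\Lambda\le M\le\Lambda^n$. There is a distribution $D$ on $[-W/2,W/2]^n$ such that, for every randomized black-box learner making at most*

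$$\exp\Big(c_2\sqrt{n\,\ln M\,\ln\Lambda}\Big)$$

*solver calls, some finite family and exact solver have these properties:*

1. *A set of at most $M$ policies contains a $\gamma/2$-optimal policy for every task in the support of $D$.*
2. *With probability at least $2/3$, the learner's cache is not a $1/2,\gamma$-cover.*

*The learner may know $D$ and may call the solver at any weights in $\mathbb R^n$.*

*Proof* Write $M=\Lambda^\ell$ with $1\le\ell\le n$. Let $d$ be the largest even integer with $d^2\le n$, and put

$$m=\min\{\lfloor\sqrt\ell\rfloor,\lfloor d/32\rfloor\},\qquad\sigma=\sqrt{\gamma/(2W)},\qquad q=\sigma^{dm/8}.$$

For large $n$, we have $dm=\Omega(\sqrt{n\ell})$, $\sigma\le n^{-5}$ and $\sigma^{-2}\le\Lambda\le\sigma^{-3}$.

Let $\mathbf y$ be uniform in the unit ball of $\mathbb R^d$, and let $\Pi$ be an orthogonal projection of rank $j$. For $0<t\le1$,

$$t^j\le\Pr(|\Pi\mathbf y|\le t)\le t^jd^{d/2}.\tag{4}$$

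For the left inequality, shrink the ball by the factor $t$ along the range of $\Pi$. For the right one, note that the event lies in a box of volume $2^dt^j$, while the ball contains a cube of volume $2^dd^{-d/2}$.

Let $Y=\frac1m\sum_{i=1}^m\mathbf y_i\mathbf y_i^\top$, where the $\mathbf y_i$ are independent copies of $\mathbf y$. Then $0\preceq Y\preceq\mathrm{Id}$. If $\operatorname{tr}(\Pi Y)\le12d\sigma$, then $|\Pi\mathbf y_i|^2\le12md\sigma\le d^2\sigma$ for every $i$. For $\Pi$ of rank $d/2$, (4) therefore gives

$$\Pr\big(\operatorname{tr}(\Pi Y)\le12d\sigma\big)\le(d^4\sigma)^{dm/4}\le q.\tag{5}$$

*Policies and tasks.* Policies are indexed by symmetric $d\times d$ matrices $P$ with $0\preceq P\preceq\mathrm{Id}$. The gain vector of $P$ consists of the numbers $(1+P_{ij})/2$, padded with zeros. For any weight vector, maximizing the gain amounts to minimizing $\operatorname{tr}(CP)$ for some symmetric $C$.

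A task from $D$ has weights $-WX_{ij}/2$, padded with zeros, where $X=\frac1m\sum_j\mathbf x_j\mathbf x_j^\top$ is distributed as $Y$. Up to a term independent of $P$, the gain is then $-\frac W4\operatorname{tr}(XP)$. The trace is nonnegative, and a loss of $\gamma$ corresponds to an increase of $8\sigma^2$ in it.

*Hidden policies.* Include $M'=\lfloor\sigma^{-2m^2}\rfloor\le M$ independent copies of $Y$ in the family. Fix a $\sigma$-net of the unit ball with at most $(3/\sigma)^d$ points, and an $m$-tuple of net points. By (4), with probability at least $\sigma^{m^2}$ all the vectors $\mathbf y_i$ of a given copy have projections of length at most $\sigma$ on the span of the tuple. If each $\mathbf x_j$ is within $\sigma$ of the corresponding net point, then $|\mathbf x_j\cdot\mathbf y_i|\le2\sigma$ for all $i,j$, and so $\operatorname{tr}(XY)\le4\sigma^2$.

Let $\mathcal E$ be the event that every task has a hidden policy with trace at most $4\sigma^2$. It implies property 1. For large $n$, it fails with probability at most

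$$(3/\sigma)^{dm}\exp(-M'\sigma^{m^2})\le(3/\sigma)^ne^{-1/(2\sigma)}\le1/4.$$

*Decoys.* Call $P$ a *decoy* if $P\succeq\sigma\Pi$ for some projection $\Pi$ of rank $d/2$. On $\mathcal E$, a decoy is $\gamma$-optimal for $X$ only if $\operatorname{tr}(XP)\le12\sigma^2$, which implies $\operatorname{tr}(\Pi X)\le12\sigma$. By (5), each decoy is $\gamma$-optimal for a set of tasks of probability at most $q$.

Given a symmetric $C$ of unit norm with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, define $P_C$ with the same eigenvectors. Its $i$th eigenvalue is 1 if $\lambda_i<0$. Otherwise it is 0 for $i\le d/2$ and $\sigma$ for $i>d/2$. Then $P_C$ is a decoy. Let $\lambda=\max\{\lambda_{d/2},0\}$, and let $\Pi$ project onto the first $d/2$ eigenvectors. We have

$$\operatorname{tr}(CP_C)\le\sum_{\lambda_i<0}\lambda_i+\frac{\lambda\sigma d}2,\qquad\operatorname{tr}(CY)\ge\sum_{\lambda_i<0}\lambda_i+\lambda\operatorname{tr}(\Pi Y).$$

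Thus $\operatorname{tr}(CY)<\operatorname{tr}(CP_C)$ requires $\operatorname{tr}(\Pi Y)<\sigma d/2$. A tie has probability zero, because $\operatorname{tr}(CY)$ is a nonconstant polynomial in the $\mathbf y_i$. By (5),

$$\Pr\big(\operatorname{tr}(CY)\le\operatorname{tr}(CP_C)\big)\le q.$$

The condition $\operatorname{tr}(C'Y)\le\operatorname{tr}(C'P_C)$ is closed in $(C',Y)$. By Fatou's lemma, its probability is at most $2q$ for all $C'$ near $C$. Compactness of the unit sphere now gives a finite set of decoys such that, for every weight vector, $Y$ is strictly better than all of them with probability at most $2q$.

The family consists of these decoys and the hidden policies. The solver breaks ties in a fixed order, with the decoys first.

*The learner.* Suppose that the learner makes at most $T=\sigma^{-dm/16}/8$ calls. Fix its random bits and its sampled tasks, and run it on the decoys alone. The resulting calls do not depend on the hidden policies. Adding those policies changes some answer with probability at most

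$$2qM'T\le\tfrac14\,\sigma^{dm/16-2m^2}\le\tfrac14.$$

Conditioned on $\mathcal E$, the learner therefore receives only decoys with probability at least $2/3$. The same is true for some fixed choice of hidden policies that satisfies $\mathcal E$. A cache of at most $T$ decoys covers tasks of probability at most $qT\le1/8$, which gives property 2. Finally, $T\ge\Lambda^{dm/48}/8\ge\Lambda^{c_2\sqrt{n\ell}}$ for a suitable $c_2$. □

Theorem 3 also bounds the quantity counted in Theorem 2. Consider a learner that solves each task, and permanently stores its solutions at misses and at rehearsals. Suppose that it never holds more than $N$ policies when property 1 is true. By the argument of Corollary 1, it has a $1/2,\gamma$-cover with probability at least $1/2$ after $O(N)$ tasks, and hence after $O(N)$ solver calls. So $N\ge\exp(\Omega(\sqrt{n\ln M\ln\Lambda}))$.

## 5 Related work

The linear structure behind VRRL also underlies successor features. Barreto et al. (2017) bound the loss on a new task by its distance to the nearest solved weight vector. Nemecek and Parr (2021) use performance bounds to decide when a cache should grow. Alegre et al. (2022) let the learner choose its own weights in order to construct a convex coverage set, so the idea of self-chosen tasks is not ours. To our knowledge, these works do not bound the number of learned policies in terms of the smallest cover for the tasks that arrive.

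Ye et al. (2023) learn a policy set with guarantees in terms of the number of tasks that carry most of the probability. Ge et al. (2025) learn policy committees by covering the task parameters with small balls. Both measures of complexity are exponential in the example of Proposition 1, where one policy suffices. Our bound depends on the number of policies directly.

The exponent $(n-1)/2$ is classical in the approximation of convex bodies by polytopes (Dudley 1974; Bronshtein and Ivanov 1975). Kamenev (1992) studies adaptive constructions, and Naszódi et al. (2020) give bounds that are uniform in the dimension. Theorem 1 adapts the classical packing argument, in the coordinates of Minty (1962), to tasks arriving in arbitrary order. The principal contributions of this paper are Theorems 2 and 3.

Lemma 1 is related to work on the log-rank conjecture, where Lovett (2016) obtained a square-root dependence on the rank. The closest results we know are those of Hunter et al. (2024). For two families of subsets of a $d$-element set with a fraction $e^{-a}$ of disjoint pairs, they find cross-disjoint subfamilies of density $\exp(-O(\sqrt{ad}))$. They also treat nonnegative integer matrices with bounded average. We need arbitrary nonnegative real matrices, but only a small average as the conclusion. Our proof uses canonical correlations (Hotelling 1936). It is motivated by the common information of Wyner (1975) and by the low-entropy decompositions of Eldan (2020).

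The mass updates follow the reweighting method for covering problems (Clarkson 1993; Brönnimann and Goodrich 1995; Alon et al. 2009). There, the candidates are known in advance, whereas most of our hypotheses correspond to no policy. Deep hypotheses, a one-sided form of Tukey depth, let a single witness eliminate many of them. The use of Helly's theorem follows the usual proof of the centerpoint theorem. Step 2 is the center-of-gravity method, applied to the problem of matching a target by repeated solver calls as in Abbeel and Ng (2004).

## 6 Conclusions and future work

We showed that one rehearsal per miss replaces the $O(\Lambda^n)$ bound on the policy cache by $\exp(O(\sqrt{n\ln(2M)\ln\Lambda}))$, and that no black-box learner can improve the order of this exponent in the range of Theorem 3. Without rehearsal, VRRL has worst-case exponent $(n-1)/2$ and can store exponentially many policies when one would do.

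Several questions remain. Our planners enumerate a grid of exponential size, and it would be useful to select rehearsal weights in time comparable to the size of the cache. We have not determined the constant in the exponent, or the optimal bound for very small $M$ or coarse accuracy. It would also be interesting to learn whether a shared task hierarchy, which exposes more than a black-box solver does, can bring the number of learned policies down to a polynomial.
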